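\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}[lemma]{Corollary}

\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sch}{sc}
\DeclareMathOperator{\Id}{Id}
\newcommand{\kl}[2]{\KL(#1\Vert #2)}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\ii}{\mathrm{i}}

\title{The transport shapes of a circle are odd spheres}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Carlsson and Carlsson attach to a positive stochastic matrix a
Kullback-Leibler potential $\psi$ on the probability simplex, and use its
super-level sets as topological models of data. We ask what these sets are,
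at every level and every diffusion time $t$, when the input is the heat
kernel of a circle. We prove that as the level decreases they have the
homotopy types $S^1,S^3,\ldots,S^{2N-1}$ and then become contractible, where
$N$ is the number of positive integers $k$ with $2k\sinh(kt)<1$. In
particular, the circle is detected exactly when $e^t$ is less than the golden
ratio. The proof finds all fixed points of the transport map together with
their Morse indices. It rests on a variation diminishing property of the
logarithm of Jacobi's theta function, and on a sum of squares identity which
excludes secondary bifurcations. The same spheres occur for large finite
samples and for random walks on long cycles. Letting $t\to0$, we obtain the
homotopy types of the $2$-\v{C}ech metric thickenings of the geodesic circle.
\end{abstract}

\section{Introduction}

To interpret the output of a topological construction on data, one needs to
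know what it returns on an ideal input. This can be surprising even for a
circle. Adamaszek and Adams \cite{AA} showed that its Vietoris-Rips and
\v{C}ech complexes pass through all the odd-dimensional spheres as the scale
grows, and Moy \cite{Moy} proved the same for its Vietoris-Rips metric
thickenings. Few filtrations of a manifold are understood at all scales in
this way.

Carlsson and Carlsson \cite{CC} recently introduced a filtration of a
different kind. Its input is a positive stochastic matrix $Q=(q_{ij})$, in
practice the transition matrix of a diffusion on a point cloud, together with
weights $c_i>0$. They consider the function
\begin{equation}\label{eq:finitepsi}
\psi(p)=\log\sum_i c_i\exp(-\kl{p}{q_{i\bullet}})
\end{equation}
on the open probability simplex, and construct an associated transport map
$T$. Their main theorem says that each super-level set
$\PP(a)=\{\psi\geq a\}$ is homotopy equivalent to its image $T(\PP(a))$, a
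condensed \emph{transport shape}. It does not say what the common homotopy
type is. In two of their four experiments the aim is to recover a circle,
which is done by selecting a diffusion time and a level.

This suggests the following question: \emph{if the input is exactly the heat
kernel of a circle, which spaces does the construction produce, as both the
time and the level vary?} One might expect only a circle and a point, since
$\psi$ is modeled on a density estimator. Theorem \ref{thm:main} gives the
full answer, which is a finite list of odd spheres. The sphere $S^{2k-1}$
occurs at time $t$ if and only if
\begin{equation}\label{eq:threshold}
2k\sinh(kt)<1.
\end{equation}

The arguments of \cite{AA,Moy} depend on the cyclic order of finitely many
points, and do not apply to $\psi$. We use Morse theory instead. The critical
points of $\psi$ are the equilibria of a mean-field model with two species,
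whose interaction is the logarithm of the heat kernel and has infinitely many
Fourier modes. For mean-field models on the circle, bifurcation from the
uniform density is studied in \cite{CGPS,BBR}, and in \cite{CS} for two
species. Symmetry of all equilibria is proved in \cite{CLW} for the
Doi-Onsager interaction. Mun and Rosenzweig \cite{MR} determine when the
uniform density ceases to be the global minimizer for a large class of
interactions. Their entropy inequality \cite[Proposition 2.2]{MR} can be used
to show that \eqref{eq:threshold} holds exactly when the uniform density fails
to maximize $\psi$ among densities of period $2\pi/k$. We need considerably
more than this, namely every critical point, its index, and the order of the
critical values, arbitrarily far from the bifurcation points. The answer
resembles the classical one for the Chafee-Infante equation \cite{CI},
although our equation is nonlocal and has no phase plane.

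The limit $t\to0$ is related to the $2$-\v{C}ech metric thickenings of Adams,
M\'emoli, Moy and Wang \cite{AMMW}. They computed these for spheres with the
Euclidean metric, where only the sphere itself and a point occur. Corollary
\ref{cor:cech} treats the circle with its geodesic metric, which to our
knowledge has not been done before.

Section \ref{sec:potential} sets up the potential and states Theorem
\ref{thm:main}. Section \ref{sec:proof} contains its proof and that of
Corollary \ref{cor:cech}. In Section \ref{sec:finite} we return to finite
stochastic matrices and give two examples.

\section{The potential of the circle}
\label{sec:potential}

Let $\TT=\mathbb{R}/2\pi\mathbb{Z}$. Unless stated otherwise, integrals are
over $\TT$ with respect to the uniform probability measure. Let $\Delta^+$ be
the space of positive continuous functions of integral one, with the uniform
topology. As in \cite{CC}, we write $[h]=h/\int h$ for the normalization of a
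positive function. We also write $D(p)=\int p\log p\geq0$.

The heat kernel at time $t>0$ is
$\theta_t(x)=\sum_{k\in\mathbb{Z}}e^{-k^2t}e^{\ii kx}$. Taking its translates
as the rows of $Q$ in \eqref{eq:finitepsi}, with equal weights, gives
\begin{equation}\label{eq:defpsi}
\psi(p)=\psi_t(p)=\log\int\exp\bigl(-\kl{p}{\theta_t(\cdot-y)}\bigr)\,dy,
\end{equation}
and we set $\PP(a)=\{p\in\Delta^+:\psi(p)\geq a\}$.

Jacobi's triple product formula reads
\[
\theta_t(x)=\prod_{m\geq1}(1-e^{-2mt})\,\bigl|1+e^{-(2m-1)t}e^{\ii x}\bigr|^2 .
\]
Expanding the logarithms and summing over $m$, we obtain
\[
\log\theta_t(x+\pi)=a_*-\sum_{k\neq0}\gamma_ke^{\ii kx},\qquad
\gamma_k=\frac{1}{2k\sinh(kt)},
\]
where $a_*=\sum_{m\geq1}\log(1-e^{-2mt})$. Let $G$ be the operator which
multiplies $e^{\ii kx}$ by $\gamma_k$ for $k\neq0$ and kills constants. Since
the $\gamma_k$ decay exponentially, its image consists of real analytic
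functions. The potential and the transport map of \cite{CC} become
\begin{equation}\label{eq:psiG}
\psi(p)=a_*-D(p)+\log\int e^{-Gp},\qquad
T(p)=[e^{-Gu}],\quad u=[e^{-Gp}].
\end{equation}
For a tangent vector $\xi$, that is, a continuous function with $\int\xi=0$,
we have
\begin{equation}\label{eq:derivs}
d\psi(\xi)=-\int\xi\,(\log p+Gu),\qquad
-d^2\psi(\xi,\xi)=\int\frac{\xi^2}{p}-\Var_u(G\xi),
\end{equation}
where $\Var_u$ is the variance with respect to $u$. Thus the critical points
of $\psi$ are the fixed points of $T$. One of them is the uniform density
$p=1$, at which $\psi=a_*$. By the index and nullity of a critical point we
mean those of the form $-d^2\psi$.

Call a smooth density \emph{$k$-modal} if it is even, has period $2\pi/k$,
and has negative derivative on $(0,\pi/k)$. Let $N=N(t)$ be the number of
integers $k\geq1$ satisfying \eqref{eq:threshold}, so that $\gamma_k>1$
exactly for $1\leq k\leq N$. Finally, put
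\[
a_k=a_k(t)=\sup\{\psi(p):p\in\Delta^+,\ p(x+2\pi/k)=p(x)\}.
\]

\begin{thm}\label{thm:main}
For every $t>0$ the following statements hold.
\begin{enumerate}
\item\label{item:crit} The critical set of $\psi$ consists of the uniform
density and exactly $N$ circles. For $1\leq k\leq N$, the $k$th circle is the
set of rotations of a $k$-modal density $p_k$, and it has index $2k-2$ and
nullity one.
\item\label{item:values} We have $\psi(p_k)=a_k$, and
$a_1>a_2>\cdots>a_N>a_{N+1}=a_*$.
\item\label{item:types} The set $\PP(a)$ is empty for $a>a_1$ and
contractible for $a\leq a_*$. For $1\leq k\leq N$,
\[
\PP(a)\simeq S^{2k-1}\qquad\text{when } a_{k+1}<a\leq a_k .
\]
Inclusions between levels in the same range are homotopy equivalences.
\end{enumerate}
\end{thm}

The reduced persistent homology therefore has one bar in each of the degrees
$1,3,\ldots,2N-1$, and each bar begins where the previous one ends. The sphere
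$S^{2k-1}$ is present for $t<t_k=k^{-1}\operatorname{arsinh}(1/2k)$, and the
first thresholds are
\[
t_1=\log\frac{1+\sqrt5}{2}\approx0.481,\qquad t_2\approx0.124,\qquad
t_3\approx0.055 .
\]
The filtration shows the circle, and no other nontrivial space, precisely for
$t_2\leq t<t_1$. As $t\to0$ we have $N\sim(2t)^{-1/2}$.

\section{Proof of Theorem \ref{thm:main}}
\label{sec:proof}

We first show that every nonuniform critical point is a rotation of a
$k$-modal density, and compute its index. We then replace $\psi$ by a function
of finitely many variables, count the critical points using Euler
characteristics, and read off the homotopy types. The general plan of passing
from oscillation theory to nondegeneracy, and from there to uniqueness, is
familiar from the work of Frank and Lenzmann on nonlocal ground states
\cite{FL}.

\subsection{Proof of symmetry}

Let $M$ be the operator which multiplies $e^{\ii kx}$ by
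\begin{equation}\label{eq:M}
\frac{k}{2\sinh(kt)}=\frac1{2t}\prod_{j\geq1}
\Bigl(1+\frac{k^2t^2}{\pi^2j^2}\Bigr)^{-1},
\end{equation}
the right side being used for $k=0$. Then $(G\xi)''=-M\xi$ whenever
$\int\xi=0$.

For a continuous function $h$ on $\TT$, let $\sch(h)$ be its number of sign
changes. This is the supremum of the numbers $2r$ such that $h$ takes nonzero
values of alternating signs at $2r$ cyclically ordered points. The next lemma
is an instance of the classical theory of variation diminishing kernels
\cite{MSW}. What is particular to the heat kernel is that the theory applies
to the second derivative of its logarithm.

\begin{lemma}\label{lem:vd}
Let $\xi$ be continuous. Then $\sch(M\xi)\leq\sch(\xi)$. If $\xi$ is odd, has
period $2\pi/k$, and is nonnegative on $(0,\pi/k)$, then $M\xi$ has the same
three properties.
\end{lemma}

\begin{proof}
The mean value theorem applied to $e^{bx}h(x)$ shows that
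$\sch(h)\leq\sch(h'+bh)$ for all real $b$. Hence the operator
$R_b=(1-b^{-2}\partial_x^2)^{-1}$ does not increase $\sch$. If $\xi$ is as in
the second statement, then $h=R_b\xi$ is odd of period $2\pi/k$. It therefore
vanishes at $0$ and $\pi/k$, and it is nonnegative between these points by the
maximum principle.

By \eqref{eq:M}, the multipliers of the finite products
$\prod_{j\leq J}R_{\pi j/t}$ converge in $\ell^1$ to that of $2tM$. So $2tM\xi$
is the uniform limit of the images of $\xi$ under these products, and both
conclusions pass to the limit.
\end{proof}

\begin{lemma}\label{lem:simple}
Let $\phi,\chi$ be real analytic functions on $\TT$, with $\phi$ nonconstant.
Suppose that
\[
\phi''=M(\beta\chi),\qquad \chi''=M(\alpha\phi)
\]
for positive continuous functions $\alpha,\beta$. Then all zeros of $\phi$ are
simple.
\end{lemma}

\begin{proof}
Let $Z$ denote the number of distinct zeros. Between consecutive zeros of
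$\phi'$ there is an extremum of $\phi'$, at which $\phi''$ changes sign.
Together with Lemma \ref{lem:vd} and the mean value theorem, this gives
\[
Z(\phi')\leq\sch(\phi'')\leq\sch(\chi)\leq\sch(\chi'')\leq\sch(\phi)\leq Z(\phi).
\]
By Rolle's theorem, $\phi'$ vanishes on each open arc between consecutive
zeros of $\phi$. A multiple zero of $\phi$ would be a further zero of $\phi'$,
contradicting the inequality.
\end{proof}

At a critical point $p$, with $u$ as in \eqref{eq:psiG}, we write $f=\log p$
and $g=\log u$. These functions are real analytic, and satisfy
\begin{equation}\label{eq:EL}
f'=-Gu',\qquad g'=-Gp',\qquad f''=M(u-1),\qquad g''=M(p-1).
\end{equation}
We now compare a solution with its reflections, as one does for
reaction-diffusion equations on the circle \cite{AF}. Let $X_k$ be the space
of even continuous functions of period $2\pi/k$.

\begin{lemma}\label{lem:symmetry}
Every nonuniform critical point is a rotation of a $k$-modal density, for a
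unique $k$. If $p$ is a $k$-modal critical point, then $u\in X_k$ and $u'>0$
on $(0,\pi/k)$, and all zeros of $p'$ and $u'$ are simple.
\end{lemma}

\begin{proof}
Suppose $f'(x_0)=0$, and let $\tilde f,\tilde g$ be the reflections of $f,g$
about $x_0$. They correspond to another critical point. By \eqref{eq:EL}, the
differences $\phi=f-\tilde f$ and $\chi=g-\tilde g$ satisfy the equations of
Lemma \ref{lem:simple} with
\[
\alpha=\int_0^1e^{sf+(1-s)\tilde f}\,ds,\qquad
\beta=\int_0^1e^{sg+(1-s)\tilde g}\,ds .
\]
Since $\phi(x_0)=\phi'(x_0)=0$, the function $\phi$ is constant, hence zero.
Thus $f$ is symmetric about each of the finitely many zeros of $f'$. These
zeros are therefore equally spaced, and are alternately maxima and minima,
which proves the first statement.

Let $p$ be $k$-modal. Then $u=[e^{-Gp}]\in X_k$. By Lemma \ref{lem:vd} we have
$g'''=Mp'\leq0$ on $(0,\pi/k)$, so $g'$ is concave there. It vanishes at both
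endpoints, and it is not identically zero because $g'=-Gp'$. Hence it is
positive in the interior and has nonzero slope at the endpoints. Now
$f'''=Mu'\geq0$ on $(0,\pi/k)$, and the same reasoning applies to $-f'$.
\end{proof}

\subsection{Proof of nondegeneracy}

For the moment let $p,u\in\Delta^+$ be arbitrary. Put
$C_p\phi=p\,(\phi-\int p\phi)$, and consider the operator
\[
A=G\,C_u\,G\,C_p
\]
on $L^2(\TT)$ modulo constants, with the inner product
$\Cov_p(\phi_1,\phi_2)=\int\phi_1C_p\phi_2$. It is compact and self-adjoint,
and it is positive definite since $\Cov_p(\phi,A\phi)=\Var_u(GC_p\phi)$. Let
$\lambda_1\geq\lambda_2\geq\cdots>0$ be its eigenvalues. The eigenfunctions
are real analytic, and we always take the representative with $\int p\phi=0$.

When $u$ is given by \eqref{eq:psiG}, substituting $\xi=C_p\phi$ in
\eqref{eq:derivs} gives
\[
-d^2\psi(\xi,\xi)=\Cov_p(\phi,\phi-A\phi).
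\]
So the index of a critical point is the number of eigenvalues greater than
one, and the nullity is the multiplicity of the eigenvalue one.

\begin{lemma}\label{lem:sturm}
Every eigenfunction for $\lambda_{2j-1}$ or $\lambda_{2j}$ has exactly $2j$
zeros. In particular, $\lambda_{2j}>\lambda_{2j+1}$. If $p,u\in X_k$, then the
$j$th eigenvalue of $A$ on $X_k$ is $\lambda_{2jk-1}$ or $\lambda_{2jk}$.
\end{lemma}

\begin{proof}
Let $A\phi=\lambda\phi$, and let $\chi$ be $-G(p\phi)$ plus the constant for
which $\int u\chi=0$. Then $\chi''=M(p\phi)$ and $\lambda\phi''=M(u\chi)$, so
the zeros of $\phi$ are simple by Lemma \ref{lem:simple}.

Replace $p,u$ by $1-s+sp$ and $1-s+su$ for $0\leq s\leq1$, and fix $i$. The
eigenvalue $\lambda_i(s)$ is positive, and is continuous in $s$ by the min-max
principle. Consider the set of pairs $(s,\pm\phi)$ in which $\phi$ is an
eigenfunction of norm one for $\lambda_i(s)$. It is compact in the $C^1$
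topology because $A$ is smoothing. Its fibers over $[0,1]$ are nonempty real
projective spaces, so it is connected. The number of zeros is locally constant
on this set, since the zeros are simple, and hence it is constant. At $s=0$ we
have $A=G^2$, and the eigenspace of $\lambda_{2j-1}=\lambda_{2j}=\gamma_j^2$
is spanned by $\cos jx$ and $\sin jx$. This proves the first two statements.

The same argument within $X_k$ starts from $\cos jkx$. It shows that the $j$th
eigenvalue on $X_k$ has an eigenfunction with $2jk$ zeros, which gives the
last statement.
\end{proof}

Counting zeros does not distinguish the two eigenvalues in a pair. That is
done by the following lemma, which is the main step of the proof.

\begin{lemma}\label{lem:key}
At a $k$-modal critical point, every eigenvalue of $A$ on $X_k$ is less than
one.
\end{lemma}

\begin{proof}
We begin with an identity, valid for all smooth $f$ and $h$ on $\TT$, where
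$p=e^f$:
\begin{equation}\label{eq:squares}
\int\frac{((p'h)')^2}{p}+\int h^2p'f'''
=\int pf'^2\Bigl(\bigl(h'+\tfrac23f'h\bigr)^2+\tfrac29f'^2h^2\Bigr).
\end{equation}
To check it, put $v=f'$, so that $(p'h)'=p\,((v'+v^2)h+vh')$. Expanding the
square and integrating the cross term $pv(v'+v^2)(h^2)'$ by parts gives
\[
\int\frac{((p'h)')^2}{p}=\int pv^2h'^2-\int h^2pv\,(v''+2vv').
\]
The left side of \eqref{eq:squares} is therefore
\[
\int pv^2h'^2-\frac23\int ph^2(v^3)'
=\int pv^2\Bigl(h'^2+\frac43vhh'+\frac23v^2h^2\Bigr),
\]
and completing the square gives the right side.

Now let $p$ be a $k$-modal critical point. We claim that
\begin{equation}\label{eq:claim}
2\int\xi_1G\xi_2<\int\frac{\xi_1^2}{p}+\int\frac{\xi_2^2}{u}
\end{equation}
for all smooth nonzero $\xi_1,\xi_2\in X_k$ of integral zero. Write
$\xi_i=\eta_i'$ with $\eta_i$ odd of period $2\pi/k$, so that
$\int\xi_1G\xi_2=\int\eta_1M\eta_2$. The $\eta_i$ vanish at the multiples of
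$\pi/k$. By Lemma \ref{lem:symmetry} we may thus write $\eta_1=p'h_1$ and
$\eta_2=u'h_2$ with $h_1,h_2\in X_k$ smooth.

Identify odd functions of period $2\pi/k$ with their restrictions to
$(0,\pi/k)$. Then $M$ acts by a continuous symmetric kernel $\kappa(x,y)$,
which is nonnegative by Lemma \ref{lem:vd}. Integrate the inequality
$-2h_1(x)h_2(y)\leq h_1(x)^2+h_2(y)^2$ against the nonnegative weight
$-p'(x)\kappa(x,y)u'(y)$. Using \eqref{eq:EL}, we get
\begin{align*}
2\int\eta_1M\eta_2&\leq-\int h_1^2\,p'\,Mu'-\int h_2^2\,u'\,Mp'\\
&=-\int h_1^2\,p'f'''-\int h_2^2\,u'g'''.
\end{align*}
Apply \eqref{eq:squares} to $(f,h_1)$ and to $(g,h_2)$. Its right side is
strictly positive in both cases, and \eqref{eq:claim} follows.

Finally, let $\phi\in X_k$ be an eigenfunction with eigenvalue $\lambda$ and
$\Var_p(\phi)=1$. Take $\xi_1=C_p\phi$ and $\xi_2=C_uG\xi_1$. Then
$\int\xi_1^2/p=1$, while $\int\xi_1G\xi_2$ and $\int\xi_2^2/u$ both equal
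$\Var_u(G\xi_1)=\lambda$. So \eqref{eq:claim} says that $2\lambda<1+\lambda$.
\end{proof}

\begin{cor}\label{cor:index}
Let $p$ be a rotation of an $\ell$-modal critical point. Then $p$ has index
$2\ell-2$ and nullity one. If moreover $p\in X_k$, so that $\ell=jk$ for some
$j$, then the restriction of $-d^2\psi$ to tangent vectors in $X_k$ is
nondegenerate of index $j-1$.
\end{cor}

\begin{proof}
We have $C_pf'=p'$ and $C_ug'=u'$, so \eqref{eq:EL} gives $Af'=f'$. Since $f'$
has $2\ell$ zeros, one of $\lambda_{2\ell-1},\lambda_{2\ell}$ equals one by
Lemma \ref{lem:sturm}. By Lemmas \ref{lem:sturm} and \ref{lem:key}, applied to
the $\ell$-modal rotation of $p$, one of them is less than one. Hence
$\lambda_{2\ell-1}=1$ is a simple eigenvalue, which is the first statement.

If $p\in X_k$ then $f'$ is odd, so one is not an eigenvalue on $X_k$. The
$i$th eigenvalue on $X_k$ is $\lambda_{2ik-1}$ or $\lambda_{2ik}$, and it
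therefore exceeds one exactly when $i<j$.
\end{proof}

\subsection{Reduction to finite dimensions}
\label{sec:reduction}

We will do Morse theory with a Moreau envelope of $-\psi$ in finitely many
Fourier coefficients. It is convenient to allow more general inputs, which
include finite matrices. Let $\nu$ be the uniform probability measure on $\TT$
or on a finite subset of $\TT$, and let $L(y,x)$ be a continuous kernel on the
support of $\nu$. For a positive continuous density $p$ with respect to $\nu$,
put
\begin{equation}\label{eq:general}
\psi(p)=-\int p\log p\,d\nu
+\log\int\exp\Bigl(\int L(y,x)p(x)\,d\nu(x)\Bigr)d\nu(y).
\end{equation}
This is \eqref{eq:defpsi} when $\nu$ is uniform on $\TT$ and
$L(y,x)=\log\theta_t(x-y)$.

Fix $t$, and choose a trigonometric polynomial $L_0$ of degree $d\geq1$ with
$|\log\theta_t-L_0|\leq1/4$. We consider only inputs with
$|L(y,x)-L_0(x-y)|\leq1/2$. Let
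$\Phi p=(\int pe^{\ii jx}d\nu)_{j=1}^d\in\CC^d$. There is a constant $c_0$,
depending only on $L_0$, such that $\int\xi\,d\nu=0$ implies
\[
\Bigl|\int L(y,x)\xi(x)\,d\nu(x)\Bigr|^2
\leq\Bigl(c_0|\Phi\xi|+\frac12\int|\xi|\,d\nu\Bigr)^2
\leq2c_0^2|\Phi\xi|^2+\frac12\int\frac{\xi^2}{p}\,d\nu .
\]
Fix $B>2c_0^2$, and for $z\in\CC^d$ define
\[
F(p,z)=-\psi(p)+\frac B2|z-\Phi p|^2,\qquad E(z)=\inf_pF(p,z).
\]
The preceding estimate bounds the variance term in the second derivative of
$\psi$, as in \eqref{eq:derivs}. So the Hessian of $F$ in $p$ is at least
$\frac12\int\xi^2/p\,d\nu$, and $F$ is strictly convex in each of its two
variables.

\begin{lemma}\label{lem:envelope}
The function $E$ is real analytic, proper and bounded below, and its gradient
points outward on large spheres. There are homotopy equivalences
$\{\psi\geq a\}\simeq\{E\leq-a\}$ compatible with inclusions. The map $\Phi$
is a bijection from the critical points of $-\psi$ to those of $E$, preserving
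values, indices and nullities.
\end{lemma}

\begin{proof}
We first show that the infimum is attained. Extend $F(\cdot,z)$ to all
probability measures $\mu$ on the support of $\nu$. It is the sum of the lower
semicontinuous convex function $\kl{\mu}{\nu}$ and a weakly continuous
function, so it has a minimizer $\mu_0$. The derivative of the second summand
at $\mu_0$ is integration against a continuous function $h$. Comparing values
along segments starting at $\mu_0$, and using convexity of the first summand,
we see that $\mu_0$ minimizes $\kl{\mu}{\nu}+\int h\,d\mu$. Its density $p_z$
is therefore proportional to $e^{-h}$, and is positive and continuous.

By strict convexity, $p_z$ is the unique solution of $d_pF=0$. The
linearization of this equation maps continuous functions of integral zero to
continuous functions modulo constants. It is a compact perturbation of the
isomorphism $\xi\mapsto\xi/p_z$, and is injective by the Hessian bound, so it
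is invertible. By the implicit function theorem, $p_z$ and $E(z)$ are real
analytic in $z$. We have $\nabla E=B(z-\Phi p_z)$, with $|\Phi p|\leq\sqrt d$
and $\psi\leq\max L$ for all $p$. This gives the first statement.

The space $\{F\leq-a\}$ deformation retracts onto
$\{(p,\Phi p):\psi(p)\geq a\}$ by moving $z$ along a line segment. It also
deformation retracts onto $\{(p_z,z):E(z)\leq-a\}$ by moving $p$ along a line
segment. This gives the second statement.

Every critical point of $F$ lies on both of these graphs, and the critical
points of $F$ correspond both to those of $-\psi$ and to those of $E$. At such
a point the Hessian of $F$ is the orthogonal sum of a positive definite form
in the $z$ directions and the Hessian of $-\psi$ along the first graph. It is
also the orthogonal sum of a positive definite form in the $p$ directions and
the Hessian of $E$ along the second graph. So the indices and nullities agree.
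\end{proof}

For the potential \eqref{eq:defpsi}, this construction commutes with the
rotations and reflections of $\TT$, which act orthogonally on $\CC^d$. Let
$W_k\subset\CC^d$ be the real subspace fixed by $x\mapsto-x$ and
$x\mapsto x+2\pi/k$. The gradient of $E$ is tangent to $W_k$. The critical
points of $E|_{W_k}$ therefore correspond to the critical points of $\psi$
lying in $X_k$. The last paragraph of the proof shows that their indices and
nullities are those computed within $X_k$.

\begin{lemma}\label{lem:stable}
Let $\psi^{(n)}$ be given by \eqref{eq:general} with inputs $(\nu_n,L_n)$.
Suppose that $\nu_n$ converges weakly to the uniform measure on $\TT$, and that
$\sup|L_n(y,x)-\log\theta_t(x-y)|\to0$. If $a$ is not a critical value of
$\psi_t$, then $\{\psi^{(n)}\geq a\}\simeq\PP(a)$ for all large $n$.
\end{lemma}

\begin{proof}
For large $n$, define the envelopes $E_n$ using the same $d$ and $B$. We claim
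that $E_n(z)\to E(z)$ for each $z$. Replacing $L_n$ by $\log\theta_t$ changes
$F$ by a uniformly small amount, so we may assume they are equal. Testing with
the normalized restriction of $p_z$ gives $\limsup E_n(z)\leq E(z)$. For the
opposite inequality, take a weak limit of minimizing measures along a
subsequence realizing $\liminf E_n(z)$. The claim follows because
$\kl{\mu}{\nu}$ is jointly lower semicontinuous in $(\mu,\nu)$, and the other
terms are jointly continuous.

The functions $E_n-\frac B2|z|^2$ are infima of affine functions, hence
concave. If differentiable concave functions converge pointwise to a
differentiable function, then they and their gradients converge locally
uniformly \cite[Theorems 10.8 and 25.7]{Rock}. The $E_n$ also tend to infinity
with $|z|$ uniformly in $n$. So for large $n$, the number $-a$ is a regular
value of $(1-s)E+sE_n$ for all $s\in[0,1]$. The compact sets $\{E\leq-a\}$ and
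$\{E_n\leq-a\}$ are then diffeomorphic, and Lemma \ref{lem:envelope} applies.
\end{proof}

\subsection{Proof of uniqueness and of the homotopy types}

We return to the potential \eqref{eq:defpsi}. One more lemma is needed, which
supplies the critical points and orders their values.

\begin{lemma}\label{lem:order}
The supremum $a_k$ is attained at a critical point of period $2\pi/k$. If
$k<\ell$ and $a_\ell>a_*$, then $a_k>a_\ell$. If $k\leq N$, then $a_k>a_*$, and
$a_k$ is attained at a $k$-modal critical point.
\end{lemma}

\begin{proof}
Apply the first paragraph of the proof of Lemma \ref{lem:envelope} to $-\psi$,
on the measures invariant under rotation by $2\pi/k$. The function $h=Gu$ has
period $2\pi/k$, so the minimizer satisfies $p=[e^{-Gu}]$ and is a critical
point.

Let $G_k$ be the operator which multiplies $e^{\ii jx}$ by $\gamma_{kj}$ for
$j\neq0$ and kills constants. Gibbs' formula
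$\log\int e^h=\max_u(\int uh-D(u))$ and the substitution $x\mapsto kx$ give
\begin{equation}\label{eq:variational}
a_k-a_*=\max_{p,u\in\Delta^+}\Bigl(-\int uG_kp-D(p)-D(u)\Bigr).
\end{equation}
Let $k<\ell$ and $\rho=k^2/\ell^2$. By the product formula \eqref{eq:M},
\[
\frac{\gamma_{\ell j}}{\gamma_{kj}}
=\rho\prod_{m\geq1}\Bigl(\rho+\frac{1-\rho}{1+(\ell jt/\pi m)^2}\Bigr).
\]
The operators $R_b$ are convolutions with probability measures. So each factor
of the product, as a function of $j\in\mathbb{Z}$, is the Fourier transform of
a probability measure on $\TT$. By weak compactness the whole product is the
Fourier transform of a probability measure $\sigma$, and
$G_\ell p=\rho\,G_k(\sigma*p)$.

Let $(p,u)$ attain the maximum in \eqref{eq:variational} for $\ell$. If
$a_\ell>a_*$, then $-\int uG_\ell p>0$. Since $\rho<1$ and
$D(\sigma*p)\leq D(p)$ by convexity, the pair $(\sigma*p,u)$ gives a strictly
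larger value for $k$. Thus $a_k>a_\ell$.

If $k\leq N$, then the second derivative of $\psi$ at $p=1$ in the direction
$\cos kx$ is $(\gamma_k^2-1)/2>0$, so $a_k>a_*$. By Lemma \ref{lem:symmetry},
a maximizer is a rotation of an $\ell$-modal density for some multiple $\ell$
of $k$. Then $a_\ell\geq a_k>a_*$, which forces $\ell=k$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $m_k$ be the number of $k$-modal critical points. By Lemma
\ref{lem:symmetry} and Corollary \ref{cor:index}, item \ref{item:crit} amounts
to the statement that
\begin{equation}\label{eq:count}
m_k=1\ \text{ for } k\leq N,\qquad m_k=0\ \text{ for } k>N.
\end{equation}
Call $t$ \emph{exceptional} if $\gamma_{N+1}=1$. If it is, then all slightly
larger times are nonexceptional and have the same value of $N$.

Suppose first that $t$ is not exceptional. At $p=1$ we have $A=G^2$, so this
critical point is nondegenerate. It has index $2N$, and index
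$\lfloor N/k\rfloor$ within $X_k$. Every other critical point lies on a circle
of rotations and has nullity one. Thus $E$ is a Morse-Bott function. Its
critical set is compact, so $\sum_km_k$ is finite.

The circle through a $jk$-modal critical point meets $X_k$ in exactly two
points, having respectively a maximum and a minimum at the origin. Both have
index $j-1$ within $X_k$, and the remaining circles do not meet $X_k$. The
Poincar\'e-Hopf theorem for $\nabla E$ on a large ball in $W_k$ now gives
\[
1=(-1)^{\lfloor N/k\rfloor}+2\sum_{j\geq1}(-1)^{j-1}m_{jk}
\qquad\text{for all } k\geq1 .
\]
By downward induction on $k$, these equations have at most one finitely
supported solution. The sequence \eqref{eq:count} is a solution, so
\eqref{eq:count} holds.

Now let $t$ be exceptional. The $k$-modal critical points are still
nondegenerate within $X_k$. By the implicit function theorem, any finite set of
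them continues to distinct critical points in $X_k$ at all nearby times. The
equation $p=T(p)$ shows that these are $C^2$-close to the original ones. They
remain $k$-modal, because the zeros of $p'$ are simple. Comparing with a
slightly larger time gives $m_k\leq1$ for $k\leq N$ and $m_k=0$ for $k>N$.
Lemma \ref{lem:order} gives $m_k\geq1$ for $k\leq N$, which completes the proof
of item \ref{item:crit}.

By item \ref{item:crit}, the only critical point of period $2\pi/(N+1)$ is the
uniform density. Item \ref{item:values} now follows from Lemma
\ref{lem:order}.

For item \ref{item:types}, it suffices by Lemma \ref{lem:envelope} to study the
sub-level sets of $E$, whose critical values are $-a_1<\cdots<-a_{N+1}$. Since
$E$ is proper and real analytic, its gradient flow deformation retracts
$\{E\leq c'\}$ onto $\{E\leq c\}$ whenever $(c,c']$ contains no critical
value. If $c$ is itself critical, this is the standard consequence of
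{\L}ojasiewicz's gradient inequality \cite{Loj}. We obtain the statement about
inclusions. We also find that $\PP(a)\simeq\CC^d$ for $a\leq a_*$, while
$\PP(a)$ is empty for $a>a_1$ by definition. It remains to identify $\PP(a)$
for $a_{k+1}<a<a_k$.

Suppose $t$ is not exceptional. By Bott's theorem \cite{Bott}, crossing the
level $-a_k$ with $k\leq N$ attaches a disc bundle of rank $2k-2$ over a
circle. This amounts to attaching a cell of dimension $2k-2$ and then one of
dimension $2k-1$. Crossing $-a_{N+1}$ attaches a cell of dimension $2N$. The
cells arrive in order of increasing dimension. So $\CC^d$ is homotopy
equivalent to a CW complex with one cell $e_i$ in each dimension
$0\leq i\leq2N$, and $\PP(a)$ is homotopy equivalent to its $(2k-1)$-skeleton.

This complex is contractible and $\partial e_1=0$. Exactness of its reduced
cellular chain complex then forces $\partial e_{2j}=\pm e_{2j-1}$ and
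$\partial e_{2j-1}=0$ for $1\leq j\leq N$. Hence the $(2k-1)$-skeleton has the
integral homology of $S^{2k-1}$. For $k=1$ it is a circle. For $k\geq2$ it
contains the $2$-skeleton and so is simply connected, and it is homotopy
equivalent to $S^{2k-1}$ by the theorems of Hurewicz and Whitehead.

If $t$ is exceptional, take nonexceptional times $s_n$ decreasing to $t$. Then
$\psi_{s_n}\to\psi_t$ uniformly, so $a_{k+1}(s_n)<a<a_k(s_n)$ for large $n$.
Lemma \ref{lem:stable} with $L_n=\log\theta_{s_n}$ gives
$\PP(a)\simeq S^{2k-1}$ in this case as well.
\end{proof}

\subsection{Relation to \v{C}ech thickenings}

Let $\dist$ be the geodesic distance on $\TT$. The Fr\'echet variance of a
probability measure $\mu$ is
\[
V(\mu)=\min_{y\in\TT}\int\dist(x,y)^2\,d\mu(x).
\]
The $2$-\v{C}ech metric thickening \cite{AMMW} is the space
$\check{C}_2(\TT;r)=\{\mu:V(\mu)<r^2\}$, with the weak topology.

\begin{cor}\label{cor:cech}
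Let $v_k=\frac{\pi^2}{3}(1-k^{-2})$. For every $k\geq1$ we have
$-4t\,a_k(t)\to v_k$ as $t\to0$, and
\[
\check{C}_2(\TT;r)\simeq S^{2k-1}\qquad\text{when } v_k<r^2\leq v_{k+1}.
\]
\end{cor}

\begin{proof}
Poisson summation gives
$\theta_t(x)=\sqrt{\pi/t}\,\sum_me^{-(x+2\pi m)^2/4t}$, so
$-4t\log\theta_t(x)\to\dist(x,0)^2$ uniformly. The functions
$y\mapsto\int\dist(x,y)^2d\mu(x)$ are all $2\pi$-Lipschitz, so Laplace's
principle applies uniformly to \eqref{eq:defpsi}. We obtain
\begin{equation}\label{eq:laplace}
-4t\,\psi_t(p)=4tD(p)+V(p)+o(1)
\end{equation}
as $t\to0$, uniformly in $p\in\Delta^+$. We also have
\begin{equation}\label{eq:smoothing}
\begin{gathered}
|V(\theta_s*\mu)-V(\mu)|\leq2\pi\sqrt{2s},\qquad D(\theta_s*p)\leq D(p),\\
0\leq tD(\theta_t*\mu)\leq t\log\theta_t(0)\to0 .
\end{gathered}
\end{equation}

It follows that $-4t\,a_k(t)$ tends to the minimum of $V$ over the measures
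invariant under rotation by $2\pi/k$. Such a measure is an average of uniform
measures on orbits. For any $y$, the representatives of an orbit in
$[y-\pi,y+\pi)$ form an arithmetic progression with $k$ terms and step
$2\pi/k$, whose variance is $v_k$. Their mean squared distance from $y$ is at
least $v_k$, with equality when the progression is centered at $y$. The minimum
is therefore $v_k$.

Now let $v_k<r^2\leq v_{k+1}$, and choose $v_k<b_0<b_1<\cdots$ tending to
$r^2$. Put $U_i=\{V<b_i\}$ and $Y_t(b)=\{-4t\,\psi_t\leq b\}$. Choose times
$s_1>s_2>\cdots$ small enough for what follows, and let
$Y_j=Y_{s_j}(b_{2j})$. By \eqref{eq:laplace} and \eqref{eq:smoothing} there are
continuous maps
\[
U_1\to Y_1\to U_3\to Y_2\to U_5\to\cdots,
\]
where $U_{2j-1}\to Y_j$ is convolution with $\theta_{s_j}$, and
$Y_j\to U_{2j+1}$ regards a density as a measure. The heat flow is a homotopy
from the inclusion $U_{2j-1}\subset U_{2j+1}$ to the composite of these two
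maps. The $U_i$ form an increasing open cover of the metrizable space
$\check{C}_2(\TT;r)$. This space is therefore homotopy equivalent to the mapping
telescope of the sequence, and hence to that of $Y_1\to Y_2\to\cdots$.

By Theorem \ref{thm:main} and the limits already computed, each inclusion
$Y_{s_j}(b_0)\subset Y_j$ is a homotopy equivalence between spaces of the
homotopy type of $S^{2k-1}$. The composite
\[
Y_{s_{j+1}}(b_0)\to U_{2j-1}\to Y_j\to Y_{j+1}
\]
is convolution with $\theta_{s_j+s_{j+1}}$. By \eqref{eq:laplace} and
\eqref{eq:smoothing}, the heat flow deforms the inclusion to this map within
$Y_{j+1}$. So $Y_j\to Y_{j+1}$ is surjective on $H_{2k-1}$. It thus has degree
$\pm1$ and is a homotopy equivalence, and the telescope is homotopy equivalent
to $S^{2k-1}$.
\end{proof}

Equation \eqref{eq:laplace} also gives $-4t\,a_*\to\pi^2/3$. As $t\to0$, the
sphere $S^{2k-1}$ therefore occupies the fraction $k^{-2}-(k+1)^{-2}$ of the
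interval $[a_*,a_1]$. This is $3/4$ for the circle and $5/36$ for $S^3$. The
higher bars do not become negligible when the diffusion time is small.

\section{Finite stochastic matrices}
\label{sec:finite}

We now return to the setting of \cite{CC}. For each $n$, let
$x_1,\ldots,x_n$ be distinct points of $\TT$, and let $Q=(q_{ij})$ be a positive
stochastic $n\times n$ matrix. Let $\PP_n(a)$ be the super-level set of
\eqref{eq:finitepsi} in the open simplex, with $c_i=1/n$. The choice $c_i=1$
used in the experiments of \cite{CC} only shifts the levels by $\log n$.

\begin{cor}\label{cor:finite}
Suppose that the empirical measures of the points converge weakly to the
uniform measure, and that $\max_{i,j}|nq_{ij}-\theta_t(x_i-x_j)|\to0$ for some
$t>0$. Fix $a$. For all large $n$, the set $\PP_n(a)$ is empty if $a>a_1$, is
contractible if $a<a_*$, and is homotopy equivalent to $S^{2k-1}$ if
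$a_{k+1}<a<a_k$ with $k\leq N$.
\end{cor}

\begin{proof}
Let $\nu_n$ be the empirical measure and put $L_n(x_i,x_j)=\log(nq_{ij})$.
Identify a probability vector $(p_j)$ with the density $x_j\mapsto np_j$. Then
\eqref{eq:general} becomes \eqref{eq:finitepsi}. Since $\theta_t$ is bounded
away from zero, Lemma \ref{lem:stable} applies, and the result follows from
Theorem \ref{thm:main}.
\end{proof}

By \cite[Theorem 1]{CC}, the transport shapes $T(\PP_n(a))$ have the same
homotopy types. The corollary gives no explicit bound on $n$, and makes no claim
at the critical levels themselves. We close with two cases in which its
hypotheses hold.

\subsection{Uniform samples}

Let $x_1,x_2,\ldots$ be independent uniform points of $\TT$, and let $Q$ be
obtained by normalizing the rows of $(\theta_t(x_i-x_j))_{i,j\leq n}$. Almost
surely the points are distinct and their empirical measures converge to the
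uniform measure. The averages $\frac1n\sum_j\theta_t(x-x_j)$ then tend to one,
uniformly in $x$ by equicontinuity. So Corollary \ref{cor:finite} applies almost
surely. For $t<t_2$, the higher spheres are present however much data is
collected.

\subsection{Random walk on a cycle}

Let $x_j=2\pi j/n$, and let $P$ be the transition matrix of the walk which moves
to either neighbor with probability $1/2$. This is an idealized form of the
experiment in \cite{CC} on photographs of a rotating object. Following the
procedure used there, set $Q=\exp(-\tau(\Id-P))$, and take
$\tau=n^2t/2\pi^2$. Then
\[
nq_{ij}=\sum_{-n/2<k\leq n/2}e^{-\tau(1-\cos(2\pi k/n))}\,e^{\ii k(x_i-x_j)} .
\]
The quantity $\tau(1-\cos(2\pi k/n))$ tends to $k^2t$, and is at least
$4k^2t/\pi^2$ in the range of summation. By dominated convergence, Corollary
\ref{cor:finite} applies. In this scaling the circle is recovered when
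$\tau/n^2$ is below $t_1/2\pi^2\approx0.0244$, and it is followed by a
three-sphere when $\tau/n^2$ is below $t_2/2\pi^2\approx0.0063$.

\end{document}
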